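# Minimum-Mean Cycle Selection for Submodular Flows with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** W. Cui and S. Fujishige made the negative cycle method for submodular flows finite by selecting minimum-mean cycles with a special rule for ties. We ask how long their algorithm runs when the arc costs are independent random variables. For a simple graph with $n$ vertices and cost densities on $[-1,1]$ bounded by $\phi$, we prove that the longest run has expected length at most $\phi\,2^{O(\sqrt{n\log n})}$. The order of the exponent is attained on the complete graph with costs uniform on $[0,1]$, provided that the initial flow may depend on the costs. We also construct networks and initial flows, fixed before the uniform costs are drawn, that need $n^{\Omega(\log n)}$ iterations with probability tending to one. Hence the algorithm does not have polynomial smoothed complexity.

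## 1. Introduction

A. V. Goldberg and R. E. Tarjan [8] proved that canceling minimum-mean cycles is a strongly polynomial method for ordinary minimum-cost flows. W. Cui and S. Fujishige [4] carried the method over to submodular flows and proved it finite. U. Zimmermann [18] gave a pseudo-polynomial minimum-ratio variant. Polynomial methods with other choices of cycles are due to C. Wallacher and U. Zimmermann [15] and to S. Iwata, S. T. McCormick and M. Shigeno [9]. An obstacle to extending the analysis of [8] is discussed in [12].

The analysis in [4] is concerned with ties. It bounds the number of iterations spent at one value of the minimum cycle mean, and leaves aside the number of values. If the costs are independent and have densities, then almost surely two cycles that change the flow differently have different means. How many values does the algorithm then visit?

This is a question of smoothed analysis [14], in the model of [1]. For ordinary flows in that model, the successive shortest path algorithm becomes polynomial in expectation [2], and minimum-mean cycle canceling is analyzed in [3]. One might expect a polynomial answer here too. Indeed, for integer costs in $[-C,C]$ there are at most $n^2C$ negative cycle means, so the algorithm is polynomial once bounded costs are rounded to $O(\log n)$ binary places. We prove the following for simple graphs with $n$ vertices.

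1. If the costs are independent, with densities on $[-1,1]$ bounded by $\phi$, the expected number of iterations is at most $\phi\,2^{O(\sqrt{n\log n})}$. This holds even if the capacities, base polyhedron and initial flow depend on the costs (Theorem 3.1).
2. Take the complete graph with independent uniform costs on $[0,1]$, equal capacities and a suitable fixed base polyhedron. With probability $1-o(1)$, some initial flow leads to $2^{\Omega(\sqrt{n\log n})}$ iterations (Theorem 5.1).
3. There are a network and an initial flow, both fixed in advance, for which independent uniform costs on $[0,1]$ lead to $n^{\Omega(\log n)}$ iterations with probability $1-o(1)$ (Theorem 6.1).

Thus the order of the exponent is determined when the worst initial flow is taken. For a fixed initial flow a gap remains between statements 1 and 3. In both lower bounds the minimum-mean cycle is unique at every iteration counted, so no rule for ties can help.

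The closest earlier lower bound that we know is that of L. Michel and A. Scott [13] for a local search method for maximum cuts. They use random subset sums, as analyzed by G. S. Lueker [11], to set the weights of a counter, and Section 5 borrows this idea. Their long execution is selected with knowledge of the weights. In Section 6 nothing is selected: the algorithm itself sorts the random costs and subtracts them from one another, carrying out a version of the differencing method of N. Karmarkar and R. M. Karp [10].

Our use of exponential spacings follows B. Yakir [16]. The balance between a rank and a union bound in Section 3 is familiar from M. Etscheid and H. Röglin [6]. The counter in Section 4 is in the tradition of N. Zadeh [17] and of Y. Disser and M. Skutella [5], but it never needs to traverse an arc of nonzero cost backward.

## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ vertices and no loops or parallel arcs. Opposite arcs are allowed. We are given finite lower and upper capacities, costs $\gamma:A\to\mathbb R$, and a base polyhedron $B\subset\mathbb R^V$. A *submodular flow* is a function $\Phi:A\to\mathbb R$ within the capacities whose boundary $\partial\Phi$ (outflow minus inflow) lies in $B$. Logarithms are to base 2.

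The *auxiliary network* $N_\Phi$, with costs $\gamma_\Phi$, has the following arcs.

- A *forward* arc $a$ of cost $\gamma(a)$ for each $a\in A$ below its upper capacity.
- A reversed, or *backward*, arc $\bar a$ of cost $-\gamma(a)$ for each $a\in A$ above its lower capacity.
- An *exchange* arc $(u,v)$ of cost zero whenever $u\ne v$ and $\partial\Phi+d(\chi_v-\chi_u)\in B$ for some $d>0$.

Forward and backward arcs are called *ordinary* and have the usual residual capacities. The capacity of an exchange arc is the supremum of the admissible $d$.

Cycles are simple, and directed unless we say otherwise. The *mean* of a cycle is its cost divided by its number of arcs, exchange arcs included. To *cancel* a cycle is to change $\Phi$ along it by the least capacity of its arcs.

The algorithm of [4] fixes an order of $V$. Each vertex on a minimum-mean cycle points to the first vertex in this order that immediately follows it on such a cycle. A cycle of pointers is canceled, and this is repeated while the minimum mean is negative.

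**Theorem 2.1** [4, Theorem 3.1 and Lemma 4.2]. *Each iteration yields a submodular flow. The minimum cycle mean never decreases, and at most $2n^2$ iterations have the same mean.*

The last bound holds because, while the mean is constant, each iteration increases a function $V\to\{1,\dots,n+1\}$.

We use three standard facts [7].

- The exchange relation is transitive.
- A base $b$ maximizes $\sum_v q(v)b(v)$ over $B$ if and only if $q(u)\ge q(v)$ for all its exchange arcs $(u,v)$.
- Let a second capacitated graph on $V$ be given, whose arcs we call *free*, and let $b_0(V)=0$. Then

$$B=\{b_0-\partial\psi\mid \psi \text{ is a nonnegative flow on the free arcs within their capacities}\}\tag{2.1}$$

is a base polyhedron. At $b_0-\partial\psi$, the exchange capacity of $(u,v)$ is the maximum flow value from $u$ to $v$ in the residual graph of $\psi$.

Both lower bounds use base polyhedra of the form (2.1).

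## 3. Minimum-mean Cycles with Nearly Equal Means

We show that all cycles canceled during a short interval of means are nearly tight for one potential. Random costs rarely admit many independent relations of this kind.

Call $p:V\to\mathbb R$ an *$\varepsilon$-potential* for $\Phi$ if

$$\gamma_\Phi(a)+p(u)-p(v)\ge-\varepsilon\qquad(a=(u,v)\text{ in }N_\Phi).\tag{3.1}$$

If the minimum cycle mean is $-\varepsilon$, such a potential exists, and (3.1) is tight on every minimum-mean cycle. The first half of the next proof reproves what is shown in the proof of [4, Lemma 4.1].

**Lemma 3.1.** *Let $\Phi,\Phi'$ be consecutive flows of a run, with minimum means $-\varepsilon\le-\varepsilon'<0$. For each $\varepsilon$-potential $p$ for $\Phi$ there is an $\varepsilon'$-potential $p'$ for $\Phi'$ with $p-n(\varepsilon-\varepsilon')\le p'\le p$.*

Proof: Let $q(u)$ be the maximum of $p$ over $u$ and the heads of the exchange arcs leaving $u$. Then $p\le q\le p+\varepsilon$. By transitivity, $\partial\Phi$ maximizes $q$ over $B$. An exchange arc $(u,v)$ on the canceled cycle satisfies
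$$p(v)=p(u)+\varepsilon\ge q(u)\ge q(v)\ge p(v),$$
so $q(u)=q(v)$. Hence $\partial\Phi'$ also maximizes $q$. Every exchange arc $(u,v)$ of $N_{\Phi'}$ therefore has $p(u)+\varepsilon\ge q(u)\ge q(v)\ge p(v)$. A new ordinary arc is the reverse of a tight arc. Thus $p$ is an $\varepsilon$-potential for $\Phi'$.

Give each arc $a=(u,v)$ of $N_{\Phi'}$ the length $\gamma_{\Phi'}(a)+p(u)-p(v)+\varepsilon'$. These lengths are at least $-(\varepsilon-\varepsilon')$, and no cycle has negative length. Obtain $p'(v)$ by adding to $p(v)$ the least length of a path ending at $v$, the trivial path included. □

Assume now that the costs are independent, with densities on $[-1,1]$ bounded by $\phi$. Let $E$ be the set of all forward, backward and exchange arcs that could occur in an auxiliary network on $G$, so that $|E|<3n^2$. For $z\in\mathbb R^E$ put
$$\hat z(a)=z(a)-z(\bar a)\quad(a\in A),\qquad \sigma(z)=\sum_{a\in E}z(a).$$
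The *rank* of $H\subseteq E$ is the dimension of the space spanned by the $\hat z$, where $z$ ranges over the signed incidence vectors of the undirected cycles of $H$.

A *window* of a run is the set of iterations whose means lie in one of the intervals $[-(h+1)\delta,-h\delta)$, $h=0,1,\dots$. Its rank is that of the union of its canceled cycles.

**Lemma 3.2.** *Let $1\le r<n$. Outside an event of probability at most $(2n)^{4n}(8n^3\delta\phi)^r$, every window of every run on $G$ has rank at most $r$, whatever the capacities, base polyhedron and initial flow.*

Proof: Choose potentials along the run by Lemma 3.1. Let $p$ and $\varepsilon$ belong to the first iteration of a window, and let $H$ be the union of its cycles. Within the window each potential value decreases by at most $n\delta$, and the mean changes by at most $\delta$. Hence the two sides of (3.1), formed with this $p$ and $\varepsilon$, differ by at most $2n\delta$ on every arc of $H$. Summing around an undirected cycle $z$ of $H$ gives

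$$|\gamma\cdot\hat z+\varepsilon\sigma(z)|\le 2n^2\delta.\tag{3.2}$$

Suppose that the rank exceeds $r$. Then a spanning forest of $H$ has fundamental cycles $z_0,\dots,z_r$ with linearly independent $\hat z_i$. If all $\sigma(z_i)$ vanish, put $w_i=\hat z_i$. Otherwise renumber so that $\sigma(z_0)\ne0$, and put
$$w_i=\sigma(z_0)\hat z_i-\sigma(z_i)\hat z_0 .$$
In both cases $w_1,\dots,w_r$ are linearly independent integer vectors. Since $|\sigma(z_i)|\le n$, (3.2) gives

$$|\gamma\cdot w_i|\le4n^3\delta\qquad(i=1,\dots,r).\tag{3.3}$$

The $w_i$ can be read off from the forest and $r+1$ further arcs of $E$, so there are at most $(3n^2)^{2n}\le(2n)^{4n}$ possible systems. Fix one. Choose $r$ coordinates on which it is nonsingular, and condition on the other costs. The determinant is a nonzero integer, so $(\gamma\cdot w_i)_{i=1}^r$ has density at most $\phi^r$. Thus (3.3) has probability at most $(8n^3\delta\phi)^r$. □

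This yields the upper bound.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let the costs on $G$ be independent, with densities on $[-1,1]$ bounded by $\phi$, and let $y\ge1$. With probability at least $1-y^{-2}$, every run on $G$ has at most*
$$y\,\phi\,2^{C\sqrt{n\log n}}$$
*iterations, whatever the capacities, base polyhedron and initial flow. In particular, the longest run has expected length at most $2\phi\,2^{C\sqrt{n\log n}}$.*

Proof: For bounded $n$ the claim follows from Theorem 2.1. For large $n$, take $r=\lceil\sqrt{n\log n}\,\rceil$ and
$$\delta^{-1}=8n^3\phi\,y\,(2n)^{4n/r}.$$
The exceptional event of Lemma 3.2 has probability at most $y^{-r}\le y^{-2}$.

A space of dimension at most $r$ contains at most $3^r$ vectors with entries $0,\pm1$. The mean of a cycle with incidence vector $z$ is determined by $\hat z$ and its number of arcs. Outside the exceptional event, each window therefore has at most $n3^r$ different means. There are at most $2/\delta$ windows. By Theorem 2.1 the number of iterations is at most
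$$32\,n^6\phi\,y\,3^r(2n)^{4n/r},$$
which has the required form. Integration over $y$ gives the expectation. □

## 4. A Counter

Both lower bounds simulate a network with two kinds of connections. A *wire* is a one-way arc with positive cost and unlimited capacity. A *toggle* of capacity $c$ is a pair of opposite arcs of cost zero whose residual capacities add up to $c$. Flow through a toggle changes these residual capacities in the usual way.

A path is *open* if its toggle arcs have positive residual capacity. An *augmentation* for a pair of vertices sends a positive integer amount, within these capacities, along a cheapest open path from the first vertex to the second.

We define networks $C_i$ with *entries* $e_0,\dots,e_3$ and *exits* $o_0,\dots,o_3$. The vertices are divided into an *upper* and a *lower* side. Wires stay on one side, and toggles join the two sides.

The network $C_0$ is one toggle of capacity 5. Its upper vertex is $e_0=e_1=e_2=o_3$, and its lower vertex is $e_3=o_0=o_1=o_2$.

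To form $C_i$, write $\hat e_h,\hat o_h$ for the entries and exits of $C_{i-1}$. Add eight new vertices as entries and exits. For $j,h\in\{0,1,2\}$ add vertices $x_{jh},y_{jh},x'_{jh},y'_{jh}$ and the wires

$$e_j\to x_{jh}\to\hat e_3,\qquad e_3\to y_{jh}\to\hat e_h,\qquad \hat o_3\to x'_{jh}\to o_j,\qquad \hat o_h\to y'_{jh}\to o_3.\tag{4.1}$$

For $j\in\{1,2\}$ add toggles $x_{jh}y_{jh}$ and $y'_{jh}x'_{jh}$ of capacity $c_h5^{i-1}$, where $(c_0,c_1,c_2)=(1,2,2)$. The upper side of $C_i$ consists of the *lower* side of $C_{i-1}$, the vertices $e_0,e_1,e_2,o_3$, and all $x_{jh}$ and $y'_{jh}$.

Then $C_i$ has $72i$ wires, and its toggles form a matching of total capacity $5^{i+1}$. It is layered: wires go from one layer to the next, and toggles lie within layers. Every path from an entry to an exit has $4i$ wires.

Number the wires of $C_i$ as follows. First come those of $C_{i-1}$, then those incident with the new entries and exits. The remaining ones follow in increasing order of the index of the vertex $\hat e_h$ or $\hat o_h$ they touch. We assume that the costs are *superincreasing*, that is, each exceeds the sum of its predecessors. Cheapest paths are then unique.

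Call $C_i$ *charged* if all its toggles are fully open from the upper to the lower side, and *discharged* if all are fully open in the other direction. Note that $C_{i-1}$ is discharged when $C_i$ is charged.

**Lemma 4.1.** *If $C_i$ is discharged, successive augmentations for $(e_3,o_3)$ stop precisely when $5^{i+1}$ units have been sent, and $C_i$ is then charged.*

Proof: The only lower vertex without an entering wire is $e_3$, and the only upper vertex without a leaving wire is $o_3$. So $e_3$ reaches every lower vertex by wires, and every upper vertex reaches $o_3$. An open path therefore exists until $C_i$ is charged. Each unit sent lowers the total residual capacity from the lower to the upper side by one. □

**Lemma 4.2.** *Let $i\ge1$ and $j\in\{1,2\}$. Suppose that $C_{i-1}$ is charged and that the six new toggles with first index $j$ are fully open from the upper to the lower side of $C_i$. Then successive augmentations for $(e_j,o_j)$ stop precisely when $2\cdot5^i$ units have been sent. At least $2^i$ augmentations occur, and $C_{i-1}$ is charged at the end.*

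Proof: An open path enters $C_{i-1}$ either at $\hat e_h$ with $h\le2$, through the toggle $x_{jh}y_{jh}$, or at $\hat e_3$ without a toggle. It leaves in the same manner. Put $c_3=5$. We claim that there are four rounds $h=0,1,2,3$, and that round $h$ sends $c_h5^{i-1}$ units from $\hat e_h$ to $\hat o_h$.

In round $h$ the toggles with smaller second index are exhausted. By the numbering of the wires, a path through $\hat e_h$ and $\hat o_h$ is cheaper than any open path through another entry or exit of $C_{i-1}$. For $h\le2$, the two toggles with second index $h$ are exhausted together, after $c_h5^{i-1}$ units. It remains to check that $C_{i-1}$ carries the stated amounts.

For $i=1$, the amounts $1,2,2$ cross the toggle of $C_0$, and 5 units cross back. This takes at least four augmentations.

Let $i\ge2$. In round 0 the paths cross the discharged network $C_{i-2}$ from entry 3 to exit 3. By Lemma 4.1 they carry $5^{i-1}$ units and charge it. The induction hypothesis now applies to round 1 and then to round 2. Each carries $2\cdot5^{i-1}$ units in at least $2^{i-1}$ augmentations. At this point $5^i$ units have passed from the upper to the lower side of $C_{i-1}$, so it is discharged. By Lemma 4.1, round 3 carries $5^i$ units and charges it. No open path remains. □

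Below, $C_k$ starts in a state satisfying the hypothesis of Lemma 4.2 with $i=k$ and $j=1$, in which every toggle is fully open in one direction. We represent each toggle by a free arc in that direction. We put $U=5^{k+1}$, which exceeds the total amount sent.

## 5. Analysis with an Initial Flow Depending on the Costs

Let $G$ be the complete directed graph on $n$ vertices, with independent costs uniform on $[0,1]$. We realize each wire by a path whose cost is prescribed very accurately. Put $k=\lfloor c\sqrt{n\log n}\rfloor$, and give every arc the bounds $0$ and $U$.

Add a last *return wire* from $o_1$ to $e_1$ to $C_k$, and set
$$W=72k+1,\qquad\beta=n^{-5}4^{-W},\qquad g=\lfloor n^{1/4}\rfloor,\qquad \ell=1+\left\lceil\frac{\log(1/\beta)}{\log(g/16)}\right\rceil .$$
Then $\ell=O(k/\log n)$. For a small constant $c>0$ and large $n$, we have $W\ell\le n/5$ and $\ell\le\sqrt n/4$.

Reserve vertices of $G$ for the $O(k)$ vertices of $C_k$. For each wire reserve private vertices $a_0,\dots,a_\ell$, calling $a_0$ its *start* and $a_\ell$ its *end*. The remaining vertices, at least $3n/4$ of them, form the *pool*.

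A *route* for a wire is a path $a_0,w_1,a_1,\dots,w_\ell,a_\ell$ with all $w_j$ in the pool. Define *heights* along it by

$$\theta(a_0)=\tfrac12,\qquad\theta(v)=\theta(u)+\tfrac12-\gamma(v,u)\quad\text{when $v$ follows $u$}.\tag{5.1}$$

**Lemma 5.1.** *With probability $1-o(1)$ the wires $f=1,\dots,W$ have vertex-disjoint routes such that all heights lie in $J=[0,\frac12]$ and the final height $\omega_f$ of route $f$ lies in $[4^f\beta,\,2\cdot4^f\beta]$.*

Proof: Treat the wires in turn. For the current wire, choose $\ell$ disjoint parts of the unused pool, each of size $g^2$. We take $w_j$ from part $j$. The costs relevant to this wire have not been examined before, and different steps $j$ involve different arcs.

Let $Y_\ell$ be the target interval. Let $Y_{j-1}$ be the set of heights in $J$ at $a_{j-1}$ from which some vertex of part $j$ leads, with height in $J$, to a height in $Y_j$.

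Fix $Y\subseteq J$, a height in $J$, and a pool vertex. By (5.1) the next height has density one on $J$. Hence this vertex leads from the given height into $Y$, as required, with probability $|Y|/2$. These events are independent for different pool vertices.

Condition on $Y_j$, and take $Y\subseteq Y_j$ of measure $\alpha=\min\{|Y_j|,1/g\}$. The heights led into $Y$ by a group of $g$ pool vertices form a set of measure at most $g\alpha$. Its expected measure is
$$\tfrac12\bigl(1-(1-\alpha/2)^g\bigr)\ge g\alpha/8 .$$
Its measure is therefore at least $g\alpha/16$ with probability at least $1/16$. Part $j$ contains $g$ independent groups. So, except with probability $(15/16)^g$,
$$|Y_{j-1}|\ge\min\{(g/16)|Y_j|,\ 1/16\}.$$

If this holds for $j=\ell,\dots,2$, then $|Y_1|\ge1/16$ by the choice of $\ell$. In that case $\frac12\in Y_0$ except with probability $(31/32)^{g^2}$. Summing over all steps and wires proves the lemma. □

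For each wire from $x$ to $y$, introduce free arcs $x\to a_0$ and $a_\ell\to y$ of capacity $U$. Together with the toggles these define $B$ by (2.1), where $b_0$ is $U$ at the ends, $-U$ at the starts, and zero elsewhere. This base polyhedron does not depend on the costs.

**Theorem 5.1.** *Consider the complete directed graph on $n$ vertices with the above capacities and base polyhedron, and with independent costs uniform on $[0,1]$. With probability $1-o(1)$, there is an initial submodular flow from which the algorithm takes at least $2^k=2^{\Omega(\sqrt{n\log n})}$ iterations.*

Proof: With probability $1-o(1)$ the routes of Lemma 5.1 exist and all costs are at least $n^{-3}$. The numbers $\omega_f$ are superincreasing, and their sum is less than $3n^{-5}$.

Let $\Phi_0$ send $U$ units along each route from its end to its start, and be zero elsewhere. Then $\partial\Phi_0=b_0$, and the routes consist of backward arcs of $N_{\Phi_0}$.

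Define $p=\theta$ on the routes, except that $p=0$ at their ends. Put $p=\frac14$ elsewhere. Give each auxiliary arc $a=(u,v)$ the length
$$\lambda(a)=\gamma_\Phi(a)+\tfrac12+p(u)-p(v).$$
The mean length of a cycle exceeds its mean cost by $\frac12$. As long as only route arcs carry flow, the lengths are as follows.

- The backward arcs of route $f$ have length zero, except for the last, which has length $\omega_f$.
- An exchange arc from an end to a start has length zero.
- Any other exchange arc has length at least $\frac14$, since exchange arcs involve only starts, ends and vertices of $C_k$.
- A forward arc has length at least $n^{-3}$.

A cycle with an arc of one of the last two kinds has mean length at least $n^{-4}$. Any other cycle has total length less than $3n^{-5}$. It consists of whole routes joined by exchange arcs.

Each start and each end has only one neighbor in the free graph. Such an exchange arc therefore passes through one vertex of $C_k$ or across one open toggle. These cycles thus correspond to the open paths from $e_1$ to $o_1$, closed by the return wire. They all have $4k+1$ routes, and hence the same number of arcs.

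While an open path exists, the unique minimum-mean cycle is consequently the one given by the cheapest open path for the costs $\omega_f$. Its mean cost is negative, and canceling it is an augmentation in the sense of Section 4. Lemma 4.2 completes the proof. □

## 6. Analysis with a Fixed Initial Flow

We now make the algorithm construct the wires. We first show that it can be made to serve a prescribed list of shortest path requests. We then use requests to sort paths by cost and to form differences of their costs.

A *design* is a directed graph with free arcs and $m$ *paid* arcs, one of which is a *return arc* $(t,s)$. It initially carries zero flow. All arcs have capacity $U$, except the toggles and the return arc. We realize a design as follows.

- For each paid arc $(u,v)$ other than the return arc, add a free arc $(u,u')$ and $N=m^5$ *branches* $u'\to\alpha\to\beta\to v$. Here $u'$ is new, each branch has its own new vertices $\alpha,\beta$, the arc $(\alpha,\beta)$ belongs to $G$, and the other two arcs are free. All these arcs have capacity $U$.
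- Replace the return arc by free arcs $t\to\alpha$ and $\beta\to s$ and an arc $(\beta,\alpha)$ of $G$, where again $\alpha,\beta$ are new. All three have the capacity of the return arc.

All lower capacities are zero. The initial flow $\Phi_0$ saturates this last arc of $G$ and is zero elsewhere. Define $B$ by (2.1) with $b_0=\partial\Phi_0$. Note that the arcs of $G$ form a matching.

Draw the costs of $G$ independently and uniformly from $[0,1]$. The *cost* of a paid arc other than the return arc is the least cost of its branches. The return arc has cost $-\rho$, where $\rho$ is uniform on $[0,1]$. With probability at least $1-1/m-me^{-m}$,

$$\rho\ge m^{-1},\qquad\text{and every other paid arc costs at most }m^{-4}.\tag{6.1}$$

A residual path of the design that avoids the return arc is *best* if it has the fewest paid arcs among such paths with its ends and, subject to this, the least cost.

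**Lemma 6.1.** *Assume (6.1) and $m>2$. Suppose that the design carries a flow realized on cheapest branches, that the return arc is not saturated, and that there is a unique best path $P$ from $s$ to $t$. Then the minimum-mean cycle of $N_\Phi$ is unique and negative. Canceling it augments along $P$ and the return arc, on cheapest branches, by their least residual capacity.*

Proof: Consider the residual graph formed by the ordinary and the free arcs. The *ratio* of a closed walk containing an ordinary arc is its cost divided by its number of ordinary arcs.

A cycle that does not traverse the return arc from $t$ to $s$ has ratio at least $-m^{-4}$. A cycle that does, and has $h\le m$ ordinary arcs on cheapest branches or the return arc, has ratio within $m^{-4}$ of $-\rho/h$. Other branches only raise its cost. Since $\rho/m^2>2m^{-4}$, the cycle $Q^*$ given by $P$ is the unique cycle of least ratio, and this ratio $\mu$ is negative.

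By decomposition into cycles, every closed walk has ratio at least $\mu$. Equality holds only for walks obtained from $Q^*$ by repeating it and inserting closed walks of free arcs.

Since $G$ is a matching, a negative cycle of $N_\Phi$ has at least as many exchange arcs as ordinary arcs. Expanding its exchange arcs into free paths shows that its mean is at least $\mu/2$. Equality holds only for the cycle obtained from $Q^*$ by replacing each maximal free segment with an exchange arc.

Each such segment is the only free path between its ends, since another one would give a closed walk of ratio $\mu$ not of the stated form. Its exchange capacity is therefore its least residual capacity. □

A *line* is a path of paid arcs with new interior vertices. Suppose that we are given the design apart from $s$ and $t$, and a list of *requests* $(s_\tau,t_\tau)$, $\tau=1,\dots,R$. Let $\Lambda$ exceed the number of its paid arcs. Add lines of $\tau\Lambda$ arcs from $s$ to $s_\tau$ and from $t_\tau$ to $t$, and a return arc of capacity $RU$.

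Suppose that each request before $\tau$ has been served by $U$ units, so that its lines are saturated. While the lines of request $\tau$ are unsaturated and a path from $s_\tau$ to $t_\tau$ exists, a best path from $s$ to $t$ consists of these two lines and a best path from $s_\tau$ to $t_\tau$. By Lemma 6.1, the algorithm therefore serves the requests in order along best paths, provided that these exist and are unique.

We now describe the design. Let $d$ be large, and put
$$k=\lfloor d^2/72\rfloor,\qquad L=5k2^d,\qquad M_j=2^{20d-3j}.$$
The design contains the vertices and toggles of $C_k$, a set of $M_0$ disjoint paid arcs called *basic*, and *stages* $j=0,\dots,d-1$.

Stage $j$ has $M=M_j$ pairs of *terminals* $(u_i,v_i)$. For $j=0$ they are the tails and heads of the basic arcs. The stage has new vertices $S,T,z_r,z'_r,I_r,O_r,x_{ri},y_{ri}$ for $1\le r\le M/2$ and $1\le i\le M$. (The names $x,y$ of Section 4 are no longer needed.) Its free arcs are

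$$S\to u_i,\quad v_i\to T,\quad x_{ri}\to u_i,\quad x_{ri}\to O_r,\quad v_i\to y_{ri},\quad I_r\to y_{ri}.\tag{6.2}$$

It also has lines of $L$ arcs from $z_r$ to $x_{ri}$ and from $y_{ri}$ to $z'_r$.

The stage has a *plan*, specified below, which is a family of disjoint sequences $(r_1,\dots,r_{2b})$ of distinct numbers in $\{1,\dots,M/2\}$. For each sequence we identify
$$O_{r_1}=O_{r_2},\quad I_{r_2}=I_{r_3},\quad O_{r_3}=O_{r_4},\quad\dots,\quad O_{r_{2b-1}}=O_{r_{2b}}.$$
Each sequence has one of two roles. Either $(I_{r_1},I_{r_{2b}})$ is a pair of terminals of the next stage, or the sequence *represents* a wire of $C_k$. In the latter case we add free arcs from the tail of the wire to $I_{r_1}$ and from $I_{r_{2b}}$ to its head.

The requests of the stage are, first,

$$(S,T),\quad(T,z'_r),\quad(z_r,S)\qquad\text{for }r=1,\dots,M/2\text{ in turn},\tag{6.3}$$

and then, for each sequence in turn, $(I_r,O_r)$ for $r=r_2,r_4,\dots,r_{2b}$. The stages are served in order. The last request of all is $(e_1,o_1)$.

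Call a residual arc *short* if it comes from a free or basic arc. A *dead end* is a vertex that no short arc leaves. A *rod* is a path of short arcs, each of residual capacity $U$, such that every other short arc leaving one of its vertices enters a dead end. For a rod representing a wire, we also allow the arc to the head of that wire. Initially the basic arcs are rods.

**Lemma 6.2.** *Suppose that, when stage $j$ begins, its terminal pairs are joined by disjoint rods $R_i$, each with $2^j$ basic arcs, having costs $X_{(1)}<\dots<X_{(M)}$. Then each request of the stage is served by one augmentation of $U$ units along a unique best path. Afterwards the sequences give disjoint rods. The rod of $(r_1,\dots,r_{2b})$ goes from $I_{r_1}$ to $I_{r_{2b}}$, has $2b\cdot2^j$ basic arcs, and costs*

$$\sum_{a=1}^b\bigl(X_{(r_{2a})}-X_{(r_{2a-1})}\bigr).\tag{6.4}$$

*Rods representing wires from earlier stages are unaffected.*

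Proof: An augmentation of $U$ units simply reverses its path. We show that round $r$ of (6.3) restores the arcs at $S$ and $T$, and turns the rod $R_i$ of cost $X_{(r)}$ into a path

$$P_r:\quad I_r\to y_{ri}\to v_i\rightsquigarrow u_i\to x_{ri}\to O_r\tag{6.5}$$

of cost $-X_{(r)}$, whose middle part is $R_i$ reversed. Assume this for the earlier rounds. Then $T$, all $O_q$, and all $y_{qh}$ not on these paths are dead ends.

*The request $(S,T)$.* From $u_h$ on an already reversed rod, short arcs lead only through a vertex $x_{qh}$ to $O_q$, or to other dead ends different from $T$. The short paths from $S$ to $T$ are therefore those along the unreversed rods. Each has $2^j<L$ paid arcs, so they are better than any path using a line. The cheapest one, along $R_i$, is chosen.

*The request $(T,z'_r)$.* Every path ends with a line from some $y_{rh}$. The only short arc leaving $T$ now goes to $v_i$. From there, free arcs lead only to vertices of $R_i$ and to dead ends. The vertex $y_{rh}$ is entered by short arcs only from $v_h$ and $I_r$, neither of which is a dead end. Hence the unique best path is $T\to v_i\to y_{ri}$ followed by its line.

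*The request $(z_r,S)$.* Every path begins with a line to some $x_{rh}$. The only short arc entering $S$ comes from $u_i$. For $h\ne i$, short arcs lead from $x_{rh}$ only to $R_h$, to a vertex $x_{qh}$, and to dead ends. Hence the unique best path is the line to $x_{ri}$ followed by $x_{ri}\to u_i\to S$.

This proves (6.5). Now consider a request $(I_r,O_r)$ with $r$ in an even position of a sequence. The path $P_r$ has fewer than $L$ paid arcs. Any other short path to $O_r$ would have to use the preceding path (6.5) of the same sequence.

Apart from $P_r$ and dead ends, short arcs lead from $I_r$ only to the following path of the sequence, which stops at a dead end, or to the head of the represented wire. From that head one can reach only its own and later layers of $C_k$, and the sequences representing wires that leave those layers. The preceding path is not reached in either case. So $P_r$ is the unique best path, and it is reversed.

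After these reversals the paths of a sequence join up as asserted, with cost (6.4). Every other short arc leaving the joined path enters a former dead end, the vertex $T$, an unused vertex $y_{qh}$, a vertex $T$ or $y_{qh}$ of the next stage, or the head of the represented wire. All but the last are dead ends, so the joined path is a rod. None of the augmenting paths meets an earlier wire or a dead end adjacent to one. □

The plan of stage $j$ has two parts.

1. If $j<d-1$, the pairs $(2q-1,2q)$ with $M_j/8<q\le M_j/4$ supply the $M_{j+1}$ terminal pairs of the next stage.
2. Put $b_j=2^{d-j-1}$. For each $g\in\{2^{2d}16^i\mid0\le i<d\}$ take the sequence

$$(g+1,\ 2g+1,\ g+2,\ 2g+2,\ \dots,\ g+b_j,\ 2g+b_j).\tag{6.6}$$

The entries of (6.6) lie in $(g,3g]$, and $3g<2^{6d}\le M_j/4$. Thus all sequences of a stage are disjoint. Each sequence (6.6) gives a rod with exactly $2^d$ basic arcs.

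Order the $d^2$ sequences (6.6) by decreasing $j$, and then by increasing $g$. The first $72k$ represent the wires of $C_k$ in their numbering. The others are omitted from the plans.

The rods of a stage use disjoint sets of basic arcs, so their costs are almost surely distinct. Lemma 6.2 therefore applies to every stage.

**Lemma 6.3.** *With probability tending to one as $d\to\infty$, the costs of the rods representing the wires are superincreasing.*

Proof: The cost of a basic arc has density $N(1-x)^{N-1}\le Ne^{-(N-1)x}$. The joint density of these costs is thus at most $(N/(N-1))^{M_0}\le2$ times that of independent exponential variables of rate $N-1$. It suffices to prove the lemma for such variables.

We use a consequence of the memoryless property. Given the order of independent exponential variables, the gaps $X_{(r)}-X_{(r-1)}$, with $X_{(0)}=0$, are independent and exponential. The rate of the $r$th gap is the total rate of the variables of rank at least $r$.

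Put $\kappa_0=N-1$ and $\kappa_{j+1}=\kappa_jM_j/2$. The rod costs of stage $j+1$ are distinct gaps of stage $j$ with $r\le M_j/2$. By induction, given the orders in the earlier stages, the rod costs of stage $j$ are independent and exponential with rates in $[\kappa_j,2^j\kappa_j]$. Their total rate $H_j$ satisfies

$$H_{j+1}\ge\frac{M_j}{8}\cdot\frac{\kappa_jM_j}{2}\ge\frac{M_j}{2^{j+4}}H_j\ge2^{16d}H_j.\tag{6.7}$$

Condition also on the order in stage $j$. The first $2^{6d}$ gaps have rates in $[H_j/2,H_j]$, because the rods of these ranks have total rate at most $2^{7d}\kappa_j\le H_j/2$. A difference $X_{(2g+a)}-X_{(g+a)}$ is a sum of $g$ such gaps. Its mean lies in $[g/H_j,2g/H_j]$, and its variance is at most $4g/H_j^2$. By Chebyshev's inequality it lies in $[g/(2H_j),3g/H_j]$ except with probability $16/g\le16\cdot2^{-2d}$.

There are at most $d^22^d$ such differences. With probability $1-o(1)$, every sequence (6.6) therefore has its cost in
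$$\bigl[\,b_jg/(2H_j),\ 3b_jg/H_j\,\bigr].$$
Within a stage, consecutive costs then have ratio at least $8/3$. By (6.7), every cost from stage $j$ is more than twice every cost from stage $j+1$. Each wire thus costs more than twice its predecessor. □

Combining the three lemmas, we obtain the following.

**Theorem 6.1.** *For every sufficiently large $n$ there are a graph with $n$ vertices, integer capacities, an integral base polyhedron of the form (2.1), and an initial submodular flow, all chosen before the costs, with the following property. If the costs are independent and uniform on $[0,1]$, then with probability $1-o(1)$ the algorithm takes $n^{\Omega(\log n)}$ iterations.*

Proof: Assume (6.1) and the conclusion of Lemma 6.3. By Lemmas 6.1 and 6.2, the algorithm serves all the stages and reaches the request $(e_1,o_1)$ without having used a toggle. Every wire is then a rod of capacity $U$ with $2^d$ basic arcs.

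An open path of $C_k$ has $4k2^d<L$ paid arcs. A path that uses a line, or traverses a wire backward, has more. Side arcs of rods lead to dead ends, and this remains true as flow is sent along the wires. Hence, while an open path exists, the unique best path is the cheapest open path of $C_k$. By Lemma 4.2 at least $2^k=2^{\Omega(d^2)}$ iterations follow.

The design has $2^{O(d)}$ arcs and requests, so its realization has $2^{O(d)}$ vertices. Choose the largest $d$ for which this number is at most $n$, and add isolated vertices. Then $d=\Omega(\log n)$, and the theorem follows. □
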